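# Inequality Systems on a Compact Index Set: A Direct Proof

Claude

*Autonomous unpublished manuscript*

*We give a short proof of Pomerol's criterion, in terms of Radon measures, for the consistency of a system of strict inequalities. The index set is compact, and the inequalities are upper semicontinuous in the index and convex-like, for one pair of weights, in the unknown. The proof is a single application of Zorn's lemma. The minimax theorem on which the original proof rested is obtained as a consequence. We also show that the companion criterion for locally compact index sets fails as stated, and we prove it under a condition at infinity.*

The survey of Pomerol [14] designates no main theorem. Its central device is to replace the index set of an inequality system by a set of measures, and we take as its main result the theorem obtained in this way, [14, Theorem 4.2]. That theorem is proved there from the Fuchssteiner–König minimax theorem, the weak* compactness of the probability measures, and the semicontinuity of the integral as a function of the measure.

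The proof below uses none of these. It needs no separation theorem and no approximation of convex combinations either. We take a minimal function under the value function of the perturbed system, and two substitutions show that this function is the required measure.

The theorem is stated in Section I and proved in Sections II and III, where the proof is also compared with earlier ones. The last two sections contain consequences and are not needed for the proof.

## I. Inequality Systems and Measures

Let $C$ and $D$ be nonempty sets and $f$ a real-valued function on $C\times D$. We write $f_y$ for $f(\cdot,y)$. Compact and locally compact spaces are understood to be Hausdorff. As in [14], two weak convexity conditions will be used.

**(K1)** There are $s,t>0$ with $s+t=1$ such that, for all $y_1,y_2\in D$ and $\varepsilon>0$, some $y_3\in D$ satisfies
$$f(x,y_3)\le s f(x,y_1)+t f(x,y_2)+\varepsilon\qquad (x\in C).$$

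**(K2)** There are $a,b>0$ with $a+b=1$ such that, for all $x_1,x_2\in C$ and $\varepsilon>0$, some $x_3\in C$ satisfies
$$a f(x_1,y)+b f(x_2,y)\le f(x_3,y)+\varepsilon\qquad (y\in D).$$

When $C$ is compact, $\mathfrak C(C)$ is the space of continuous real functions on $C$. We denote by $\mathfrak N$ the set of Radon probability measures, that is, of positive linear forms $\mu$ on $\mathfrak C(C)$ with $\mu(1)=1$. The integral of an upper semicontinuous (u.s.c.) function $\varphi:C\to\mathbb R$ is, by its construction [3, Chap. IV],
$$\int_C\varphi\,d\mu=\inf\{\mu(g): g\in\mathfrak C(C),\ g\ge\varphi\}\in[-\infty,+\infty[. \tag{1}$$

**Theorem 1.1** (Pomerol [14, Theorem 4.2]). *Let $C$ be compact, let every $f_y$ be u.s.c., and let* (K1) *hold. The following are equivalent:*

(i) *for every $\mu\in\mathfrak N$ there is $y\in D$ with $\int_C f_y\,d\mu<0$;*

(i′) *there is $\alpha<0$ such that for every $\mu\in\mathfrak N$ there is $y\in D$ with $\int_C f_y\,d\mu\le\alpha$;*

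(ii) *there is $y\in D$ with $f(x,y)<0$ for every $x\in C$.*

*Remark* 1.2. In [14] each $f_y$ is also assumed bounded, which we shall not need. For finite $C$ and convex inequalities, the theorem is that of Ky Fan, Glicksberg, and Hoffman [9].

## II. Additive Minorants

Let $E$ be a real vector space, and fix $s,t>0$ with $s+t=1$. A function $q:E\to\mathbb R$ is called *$t$-convex* if
$$q(sg+th)\le s\,q(g)+t\,q(h)\qquad(g,h\in E). \tag{2}$$

**Lemma 2.1.** *If $p:E\to\mathbb R$ is $t$-convex and $p(0)=0$, there is an additive function $q:E\to\mathbb R$ with $q\le p$.*

*Proof.* Let $Q$ be the set of $t$-convex functions $q\le p$ with $q(0)=0$. Taking $h=-sg/t$ in (2) gives $q(g)\ge-(t/s)\,p(-sg/t)$ for all $q\in Q$. Hence the pointwise infimum of a nonempty chain in $Q$ is finite, and it belongs to $Q$. By Zorn's lemma, $Q$ has a minimal element $q$.

The function $g\mapsto q(tg)/t$ is $t$-convex, vanishes at $0$, and is at most $q$ by (2). By minimality,
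$$q(tg)=t\,q(g)\qquad(g\in E). \tag{3}$$

Now fix $h$. The function $g\mapsto\big(q(sg+th)-q(th)\big)/s$ is $t$-convex because $g\mapsto sg+th$ is affine. It vanishes at $0$, and it is at most $q$ by (2) and (3). By minimality again,
$$q(sg+th)=s\,q(g)+q(th)\qquad(g,h\in E).$$
The case $h=0$ reads $q(sg)=s\,q(g)$. Thus $q(sg+th)=q(sg)+q(th)$ for all $g,h$, and $q$ is additive. Q.E.D.

*Remark* 2.2. The statement of the lemma is known. It follows from Rodé's abstract Hahn–Banach theorem [16]; see König [6] and Kuhn [10]. The method is adapted from the proof of the Hahn–Banach theorem by minimal sublinear functionals, for which see Simons [18]. Here it is applied directly to $t$-convex functions, so that homogeneity, in the form (3), comes from minimality and need not be arranged beforehand.

## III. Proof of the Consistency Theorem

We prove Theorem 1.1 in a quantitative form.

**Theorem 3.1.** *Let $C$ be compact, let every $f_y$ be u.s.c., and let* (K1) *hold. Put $w=\inf_{y\in D}\max_{x\in C}f(x,y)$. There is $\mu\in\mathfrak N$ such that $\int_C f_y\,d\mu\ge w$ for every $y\in D$.*

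*Proof.* If $w=-\infty$, any Dirac measure will do. Otherwise set
$$p(g)=\inf_{y\in D}\ \max_{x\in C}\big(f(x,y)+g(x)\big)-w\qquad(g\in\mathfrak C(C)).$$
Then $\min g\le p(g)\le\max g$, so $p$ is finite and $p(0)=0$. With $y_1,y_2,\varepsilon,y_3$ as in (K1),
$$f_{y_3}+sg+th\le s(f_{y_1}+g)+t(f_{y_2}+h)+\varepsilon .$$
Taking maxima over $C$, and then infima over $y_1,y_2,\varepsilon$, shows that $p$ is $t$-convex.

Let $\mu\le p$ be the additive function given by Lemma 2.1. Since $\mu(g)=-\mu(-g)$, we have
$$\min g\le\mu(g)\le\max g .$$
So $\mu$ is continuous as well as additive, hence linear, and the same inequalities show that $\mu\in\mathfrak N$.

Finally, if $g$ is continuous and $g\ge f_y$, then
$$-\mu(g)=\mu(-g)\le p(-g)\le\max(f_y-g)-w\le -w .$$
By (1), $\int_C f_y\,d\mu\ge w$. Q.E.D.

*Proof of Theorem* 1.1. If $y$ satisfies (ii), then (i′) holds with $\alpha=\max f_y$. Clearly (i′) implies (i). If (ii) fails, then $w\ge0$, and the measure of Theorem 3.1 violates (i). Q.E.D.

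*Remark* 3.2. The function $p$ is the usual optimal value function of conjugate duality [15], for uniform perturbations of the inequalities. The other routes to Theorem 1.1 known to us are of three kinds.

(a) One proves a minimax theorem and applies it on $\mathfrak N\times D$, as in [14]. Short proofs of the minimax theorems of Ky Fan and König exist [2, 5], but the compactness of $\mathfrak N$ and the semicontinuity of $\mu\mapsto\int_C f_y\,d\mu$ must be added to them.

(b) One shows that iterating (K1) realizes a dense set of weights, passes by approximation to all convex combinations, and then separates. Bachir [1, Fact 1, Proposition 1, Theorem 1] carries this out for bounded functions, with $\varepsilon=0$ in (K1). Ruiz Galán [17, Theorem 2.3] performs the last step with the Mazur–Orlicz theorem. A quicker variant is to prove that the Lipschitz function $p$ is convex and then obtain a subgradient from the Hahn–Banach theorem.

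(c) One first establishes a Mazur–Orlicz theorem under a weakened convexity condition, as in Fuchssteiner and König [4]; see also Neumann [13].

Each of these calls on a theorem of Hahn–Banach or minimax type, together with some further argument. The simplification here is that Lemma 2.1 replaces both, while its proof is no longer than a proof of the Hahn–Banach theorem alone.

## IV. Minimax Theorems

The order of deduction in [14] can now be reversed. We apply Theorem 3.1 once in each variable, a familiar way of passing from a theorem of the alternative to a minimax theorem (see [18]). The next statement consists of Theorems 2.8 and 2.2 of [14]. It contains the theorems of Ky Fan [11] and König [7].

**Theorem 4.1** (Fuchssteiner and König [4]). *Let* (K1) *and* (K2) *hold.*

(i) *If $C$ is compact and every $f_y$ is u.s.c., then*
$$\inf_{y\in D}\max_{x\in C}f(x,y)=\max_{x\in C}\inf_{y\in D}f(x,y).$$

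(ii) *If $D$ is compact and every $f(x,\cdot)$ is lower semicontinuous (l.s.c.), then*
$$\min_{y\in D}\sup_{x\in C}f(x,y)=\sup_{x\in C}\min_{y\in D}f(x,y).$$

*Proof.* (i) Let $w$ and $\mu$ be as in Theorem 3.1. It suffices to find $x$ with $f(x,y)\ge w$ for all $y$, and we may suppose $w$ finite. Each $f_y$ is then $\mu$-integrable.

Let $F\subset D$ be finite and nonempty, and put $v=\max_{x\in C}\min_{y\in F}f(x,y)$. By (K2), Theorem 3.1 applies to the function $(y,x)\mapsto-f(x,y)$ on $F\times C$, with $F$ as the compact index set. It gives weights $\lambda_y\ge0$ of sum $1$ such that
$$\sum_{y\in F}\lambda_y f(x,y)\le v\qquad(x\in C).$$
Integrating with respect to $\mu$ yields $w\le v$. The closed sets $\{x:f(x,y)\ge w\}$ therefore have the finite intersection property, and so have a common point.

(ii) Apply (i) to $(y,x)\mapsto-f(x,y)$, which interchanges (K1) and (K2). Q.E.D.

We likewise recover [14, Corollary 4.5], which goes back to Ky Fan [12] in the convex case. No topology on $C$ is needed.

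**Corollary 4.2.** *Let $D$ be compact, let every $f(x,\cdot)$ be l.s.c., and let* (K1) *hold. The following are equivalent:*

(i) *there is $y\in D$ with $f(x,y)\le0$ for every $x\in C$;*

(ii) *for every finite $S\subset C$ and all weights $\lambda_x\ge0$ $(x\in S)$ of sum $1$, there is $y\in D$ with $\sum_{x\in S}\lambda_xf(x,y)\le0$.*

*Proof.* Clearly (i) implies (ii). Assume (ii). For finite nonempty $S\subset C$, Theorem 3.1 on $S\times D$ gives $\inf_{y\in D}\max_{x\in S}f(x,y)\le0$, and this infimum is attained. Hence the closed sets $\{y:f(x,y)\le0\}$ have the finite intersection property, and (i) follows. Q.E.D.

## V. Locally Compact Index Sets

Let $C$ be locally compact, and let $\mathfrak M^1_+$ be the set of positive Radon measures on $C$ of mass at most $1$. Suppose that (K1) holds and that every $f_y$ is bounded and u.s.c. Theorem 4.4 of [14] asserts the equivalence of the following two conditions.

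**(A)** For every $\varepsilon>0$ there is $y\in D$ with $f(x,y)\le\varepsilon$ for all $x\in C$.

**(B)** For every $\mu\in\mathfrak M^1_+$ and $\varepsilon>0$ there is $y\in D$ with $\int_Cf_y\,d\mu\le\varepsilon$.

In this generality the assertion is false.

**Example 5.1.** Let $C=\mathbb N$ be discrete. Let $D$ be the convex set of sequences with values in $[0,1]$ that are eventually equal to $1$, and put $f(n,y)=y_n$. All the above assumptions hold. Since $\sup_n f(n,y)=1$ for every $y$, (A) fails. On the other hand, the indicator of $\{n\ge m\}$ belongs to $D$, and its integral against any $\mu\in\mathfrak M^1_+$ tends to $0$ as $m\to\infty$. So (B) holds.

The step that fails in [14] is Lemma 4.1(i), the upper semicontinuity of the integral for the vague topology. In the example, $\delta_n\to0$ vaguely while $\int_C f_y\,d\delta_n\to1$. Theorem 1.1 is not affected, and a condition at infinity restores the equivalence.

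**Theorem 5.2.** *Let $C$ be locally compact, let every $f_y$ be bounded and u.s.c., and let* (K1) *hold. Assume also that $\{x:f(x,y)\ge\varepsilon\}$ is compact for all $y\in D$ and $\varepsilon>0$. Then* (A) *and* (B) *are equivalent.*

*Proof.* Integration shows that (A) implies (B). Suppose that (A) fails, so that $w=\inf_{y\in D}\sup_{x\in C}f(x,y)>0$.

Compactify $C$ by one point $\infty$, isolated if $C$ is already compact, and put $f(\infty,y)=0$. The additional assumption makes each $f_y$ u.s.c. at $\infty$. Condition (K1) persists and $w$ is unchanged.

Theorem 3.1 gives a Radon probability measure on $C\cup\{\infty\}$ for which every $f_y$ has integral at least $w$. Its restriction to $C$ belongs to $\mathfrak M^1_+$ and gives the same integrals. Thus (B) fails for $\varepsilon=w/2$. Q.E.D.
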